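\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Fan}{Fan}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Ridge}{Ridge}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Bound on the Variance Lost to Orthogonality in $\ell_1$-Constrained Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
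\maketitle

\begin{abstract}
Some models for sparse principal component analysis (PCA), such as ScoTLASS, keep the loading vectors orthonormal, while others, such as GPower, do not. Huang and Wei observed numerically that orthogonality costs little variance. This paper determines its cost in the worst case. Suppose that $p$ unit loading vectors of $\ell_1$ norm at most $t$ have adjusted variance $V$. We show that, for every data matrix, there are $p$ orthonormal loading vectors of $\ell_1$ norm at most $s$ whose span captures variance at least a constant times $\min\{1,\log(1+s^2/t)/t\}\,V$. For all $s,t\ge1$ this factor is best possible up to an absolute constant. With equal budgets, the worst-case loss is therefore of order $t/\log t$ for large $t$. The loss is not caused by the exactness of the constraint, since it is also suffered by the Fantope relaxation and by all loading matrices of bounded spectral norm. A loss polynomial in $p$ remains when $p$ is arbitrarily small compared with $t$: with equal budgets, its worst-case order lies between $p^{1/8}$ and $p^{1/2}$. Additionally, for data with $n\ge 8p/\eps$ variables, a budget depending only on $t$ and $\eps$ suffices to capture $(1-\eps)V$.
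\end{abstract}

\section{Introduction}\label{sec:int}

Principal component analysis (PCA) summarizes a data set by a few linear combinations of its variables. The coefficient vectors, called loading vectors, are orthonormal and capture as much variance as possible. They are usually dense, however, which makes them hard to interpret. Sparse PCA asks in addition that each loading vector involve few variables. Every model for it has to decide whether orthogonality should be kept.

Let $A$ be a data matrix with $m$ samples and $n$ variables, and let $p\le n$ be the number of components. The ScoTLASS model of Jolliffe \textit{et al.}~\cite{JTU03} keeps orthogonality and bounds the $\ell_1$ norm of each loading vector by a budget $s\ge1$. When all components are sought together, its optimal value is
\begin{equation}\label{eq:orth}
\Orth(A,p,s)=\max\bigl\{\|AX\|_\F^2 : X\in\St(p,n),\ \|x_j\|_1\le s\text{ for all }j\bigr\},
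\end{equation}
where $x_j$ is the $j$th column of $X$ and $\St(p,n)=\{X\in\R^{n\times p}:X^TX=I_p\}$ is the Stiefel manifold. With $\|X\|_1=\sum_{i,j}|X_{ij}|$, its penalized form is
\begin{equation}\label{eq:pen}
\min_{X\in\St(p,n)}\ -\|AX\|_\F^2+\lambda\|X\|_1 .
\end{equation}
Much work in nonsmooth Riemannian optimization is motivated by this problem. Chen \textit{et al.}~\cite{CMSZ20} solve it by a manifold proximal gradient method, Huang and Wei~\cite{HW19} accelerate that method by momentum and preconditioning, and Chen and Huang~\cite{CH26} develop a Newton acceleration for sparse optimization on the Stiefel manifold. In contrast, the models of Zou \textit{et al.}~\cite{ZHT06}, of Shen and Huang~\cite{SH08}, and of Journ\'ee \textit{et al.}~\cite{JNRS10} (GPower) drop orthogonality. The last of these papers calls the combination of sparsity and orthogonality ``a hard (and perhaps questionable) task''.

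The algorithms above address the hardness of the task. Whether it is questionable depends on how much variance the constraint removes. In the work of Huang and Wei~\cite{HW19}, the model \eqref{eq:pen} is compared with GPower on three types of data, with four or five components, and little variance is found to be lost. This paper asks how far that observation holds for arbitrary data.

Several theoretical results are related to this question. Hu \textit{et al.}~\cite{HPWW14} bound the variance and the orthogonality that are lost when a rotated PCA basis is truncated. Chan \textit{et al.}~\cite{CPR15} study the approximability of a single sparse component, and Asteris \textit{et al.}~\cite{APKD15} treat components with disjoint supports. For orthonormal components with overlapping supports, Cory-Wright and Pauphilet~\cite{CP22} derive semidefinite upper bounds, and Del Pia and Zhou~\cite{DZ26} give hardness results and an approximation scheme. Vu \textit{et al.}~\cite{VCLR13} replace the orthogonality constraint by a convex one, known as the Fantope. Chavent and Chavent~\cite{CC24} compare the ways of measuring the variance explained by non-orthogonal loadings. To our knowledge, these works do not determine the worst-case ratio between the optimal values with and without orthogonality.

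\emph{Our contributions are as follows.} For $s,t\ge1$, let
\begin{equation}\label{eq:phi}
\varphi(t,s)=\min\Bigl\{1,\ \frac{\log(1+s^2/t)}{t}\Bigr\},
\end{equation}
and let $\Adj_A(Z)$ denote the adjusted variance~\cite{ZHT06} of a loading matrix $Z$. The main result (Theorems~\ref{th:upper} and~\ref{th:lower}) is that
\begin{equation}\label{eq:main}
\frac{\varphi(t,s)}{520}\ \le\ \inf\frac{\Orth(A,p,s)}{\Adj_A(Z)}\ \le\ 200\,\varphi(t,s).
\end{equation}
The infimum is over all dimensions, all $A$, and all $Z\in\R^{n\times p}$ that have $\Adj_A(Z)>0$ and unit columns of $\ell_1$ norm at most $t$. In particular, with equal budgets ScoTLASS can lose a factor of order $t/\log t$, and it never loses more. The same bounds hold for the Fantope relaxation, so neither convexification nor a tolerance in the constraint $X^TX=I_p$ (in spectral norm) removes the loss.

In applications $p$ is often much smaller than the number of nonzero entries of a loading vector. We show that a loss polynomial in $p$ remains in this regime. With equal budgets it can be of order $p^{1/8}$ (Theorem~\ref{th:planes}), and it is always $O(p^{1/2})$. To retain a constant fraction of the variance, the budget may have to grow by a factor $p^{1/4-\eps}$, and this exponent is sharp for the Fantope relaxation (Theorem~\ref{th:twist}). Finally, if $p\le\eps n/8$, then a budget depending only on $t$ and $\eps$ retains a fraction $1-\eps$ (Theorem~\ref{th:eps}).

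Our guarantees concern the $\ell_1$ norm and the ScoTLASS objective $\|AX\|_\F^2$. They do not bound the cardinality or the adjusted variance of $X$. Our worst-case examples do apply to these two measures as well.

Some of the ideas come from other areas. The guarantees use the geodesics of Edelman \textit{et al.}~\cite{EAS98} and two devices from quantum algorithms: a random stopping time~\cite{BBHT98}, and the completion of a bounded matrix polynomial to an isometry~\cite{GSLW19}. The role of entrywise absolute values has a counterpart in Hamiltonian simulation~\cite{CK10}. The main example is analyzed by combining Riesz products with a polynomial inequality, in the spirit of M\'ela~\cite{Mel82} and of Nisan and Szegedy~\cite{NS94}.

Section~\ref{sec:pre} collects the measures of explained variance that we need. Section~\ref{sec:upper} constructs orthonormal loadings from arbitrary ones, and Section~\ref{sec:lower} presents the data for which orthogonality is expensive. Section~\ref{sec:con} closes with some open problems.

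\section{Preliminaries on Explained Variance}\label{sec:pre}

Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and logarithms are natural. Centering is no restriction, since stacking $A/\sqrt2$ on $-A/\sqrt2$ centers the data without changing $A^TA$.

The Fantope relaxation of \eqref{eq:orth} has the optimal value
\[
\Fan(A,p,s)=\max\bigl\{\langle A^TA,H\rangle: 0\preceq H\preceq I_n,\ \trace H\le p,\ \|H\|_1\le ps^2\bigr\}.
\]
Suppose that $X$ has at most $p$ columns, all of unit length and of $\ell_1$ norm at most $s$. The latter holds in particular if each column has at most $s^2$ nonzero entries. Then $H=XX^T/\|X\|^2$ is feasible, and therefore
\begin{equation}\label{eq:relax}
\|AX\|_\F^2\le\|X\|^2\Fan(A,p,s),\qquad \Orth(A,p,s)\le\Fan(A,p,s).
\end{equation}

For a non-orthogonal loading matrix $Z$, the quantity $\|AZ\|_\F^2$ may count the same variance many times. We consider three measures that correct for this:
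\begin{align*}
\Adj_A(Z)&=\sum_{j=1}^p\dist\bigl(Az_j,\ \mathrm{span}\{Az_1,\dots,Az_{j-1}\}\bigr)^2,\\
\Proj_A(Z)&=\max\Bigl\{\sum_{j=1}^p\langle q_j,Az_j\rangle^2: Q\in\R^{m\times p},\ \|Q\|\le1\Bigr\},\\
\Ridge_A(Z)&=2\trace\bigl(AZ(I_p+Z^TZ)^{-1}Z^TA^T\bigr).
\end{align*}
The first is the adjusted variance. For $m\ge p$, the second is the optimal projected variance of~\cite{CC24}, which is the variance term of the cardinality-penalized block GPower model~\cite{JNRS10}. The third is a regularized form of the subspace variance of~\cite{SH08}. It equals $\|AZ\|_\F^2$ when $Z\in\St(p,n)$.

For $W\in\R^{n\times p}$, $g\in\R^n$ and $\eta>0$, define
\begin{equation}\label{eq:psi}
\psi_\eta(W,g)=g^TW(\eta I_p+W^TW)^{-1}W^Tg
=\max_{c\in\R^p}\bigl\{2\langle g,Wc\rangle-\|Wc\|^2-\eta\|c\|^2\bigr\}.
\end{equation}
Thus $\Ridge_A(W)$ is the sum of $2\psi_1(W,g)$ over the rows $g$ of $A$. Restricting $c$ to the $j$th coordinate axis gives
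\begin{equation}\label{eq:column}
\psi_\eta(W,g)\ge\frac{\langle g,w_j\rangle^2}{\|w_j\|^2+\eta}.
\end{equation}

\begin{lemma}\label{le:order}
If $Z$ has unit columns, then $\Adj_A(Z)\le\Proj_A(Z)\le\Ridge_A(Z)$.
\end{lemma}
\begin{proof}
For the first inequality, obtain $Q$ by the Gram--Schmidt process from $AZ$, with $q_j=0$ when the $j$th distance vanishes. For the second, let $P=Z(I_p+Z^TZ)^{-1}Z^T\succeq0$ and $\|Q\|\le1$. By \eqref{eq:column},
\[
\trace(APA^T)\ge\trace(Q^TAPA^TQ)=\sum_j\psi_1(Z,A^Tq_j)\ge\frac12\sum_j\langle q_j,Az_j\rangle^2.\qedhere
\]
\end{proof}

We prove the left inequality of \eqref{eq:main} for $\Orth$ and $\Ridge$, and the right one for $\Fan$ and $\Adj$. Hence \eqref{eq:main} holds with either optimal value in the numerator and any of the three measures in the denominator. With $\Orth$ and $\Ridge$, it compares the maxima of one function with and without the orthogonality constraint.

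Two classical inequalities will be used~\cite{BE95}. By Markov's inequality, a real polynomial of degree at most $R$ that is bounded by $1$ in modulus on an interval of length $L$ has derivative at most $2R^2/L$ in modulus there. By Bernstein's inequality, the $i$th derivative of a trigonometric polynomial of degree at most $N$ that is bounded by $1$ is bounded by $N^i$.

\section{Constructing Orthonormal Loadings from Arbitrary Loadings}\label{sec:upper}

Let the columns of $Z$ have $\ell_1$ norm at most $t$. Given a threshold $r>0$, we call a row of $Z$ \emph{heavy} if its $\ell_1$ norm exceeds $r$, and \emph{light} otherwise. There are at most $pt/r$ heavy rows, so a good part of them can be covered directly. The light rows are used as a velocity on the Stiefel manifold.

\subsection{Curves on the Stiefel manifold with bounded $\ell_1$ norm}

For an even entire function $a(\sigma)=\sum_i\alpha_{i}\sigma^{2i}$ and an odd entire function $b(\sigma)=\sum_i\beta_{i}\sigma^{2i+1}$, write
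\[
a[W]=\sum_{i\ge0}\alpha_{i}(W^TW)^i,\qquad b[W]=\sum_{i\ge0}\beta_{i}W(W^TW)^i .
\]

\begin{lemma}\label{le:curve}
Let the columns of $W\in\R^{n\times p}$ have $\ell_1$ norm at most $t$ and its rows have $\ell_1$ norm at most $r$. Let $b,a_1,\dots,a_K$ be real trigonometric polynomials of degree at most $N$ such that $b$ is odd, each $a_i$ is even, and $b^2+\sum_ia_i^2=1$. Let the $Kp$ columns of $E_1,\dots,E_K\in\R^{n\times p}$ be distinct coordinate vectors that correspond to zero rows of $W$. For $\tau\ge0$, set
\[
X_\pm=b[\tau W]\pm\sum_{i=1}^KE_i\,a_i[\tau W],\qquad u=N\tau\sqrt{rt}.
\]
Then
\begin{enumerate}
\item $X_\pm\in\St(p,n)$;
\item every column of $X_\pm$ has $\ell_1$ norm at most $K\cosh u+\sqrt{t/r}\,\sinh u$;
\item $\frac12(X_+X_+^T+X_-X_-^T)\succeq b^2\bigl(\tau(WW^T)^{1/2}\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $W,E_1,\dots,E_K$ are supported on disjoint sets of rows. By the SVD of $W$, the matrix $X_\pm^TX_\pm$ is therefore the function $b^2+\sum_ia_i^2=1$ of $\tau(W^TW)^{1/2}$. This proves the first item. In the average in the third item the cross terms cancel. What remains is $b[\tau W]b[\tau W]^T=b^2(\tau(WW^T)^{1/2})$ plus a positive semidefinite matrix.

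For the second item, note that $\|Wv\|_1\le t\|v\|_1$ and $\|W^Tv\|_1\le r\|v\|_1$. By Bernstein's inequality, the Taylor coefficients of order $l$ of $b$ and $a_i$ are at most $N^l/l!$ in modulus. Hence
\[
\|a_i[\tau W]e_j\|_1\le\sum_{l\ge0}\frac{(N\tau)^{2l}(rt)^l}{(2l)!}=\cosh u,\qquad
\|b[\tau W]e_j\|_1\le\sum_{l\ge0}\frac{(N\tau)^{2l+1}t(rt)^l}{(2l+1)!}=\sqrt{\frac tr}\sinh u.\qedhere
\]
\end{proof}

For $K=1$, $b=\sin$ and $a_1=\cos$, the curve $\tau\mapsto X_+$ is the geodesic that leaves the coordinate frame $E_1$ with velocity $W$. Since $W$ may be badly conditioned, no single time need suit all its singular values. We therefore stop at a random time.

\begin{lemma}\label{le:light}
Let the columns and rows of $W\in\R^{n\times p}$ have $\ell_1$ norm at most $t$ and $r$, respectively. Suppose that $0<T\le1$ and
\begin{equation}\label{eq:budget}
\cosh\bigl(T\sqrt{rt}\bigr)+\sqrt{t/r}\,\sinh\bigl(T\sqrt{rt}\bigr)\le s.
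\end{equation}
Then $\Ridge_A(W)\le32\,T^{-2}\Orth(A,p,s)$.
\end{lemma}
\begin{proof}
If $n\le2p$, the $p$ largest columns of $A$ give $\Ridge_A(W)\le2\|A\|_\F^2\le4\Orth(A,p,s)$. So assume that $n>2p$. Choose a uniformly random set $J$ of $p$ rows, and let $W_J$ be $W$ with these rows set to zero. Apply Lemma~\ref{le:curve} to $W_J$ with $K=1$, $b=\sin$, $a_1=\cos$ and the coordinate vectors of $J$. Take $\tau$ uniform on $[0,T]$ and the sign uniform, independently. By \eqref{eq:budget}, the resulting $X$ is always feasible for \eqref{eq:orth}.

For $\sigma>0$ and $y=2T\sigma$, we have $\E\sin^2(\tau\sigma)=\frac12(1-\sin(y)/y)$. This is at least $1/4$ if $y\ge2$, and at least $\frac12(y^2/6-y^4/120)\ge y^2/16$ if $y\le2$. Thus
\[
\E\sin^2(\tau\sigma)\ge\frac14\min\{1,T^2\sigma^2\}\ge\frac{T^2}{4}\,\frac{\sigma^2}{1+\sigma^2}.
\]
The third item of Lemma~\ref{le:curve} now gives $\E\|X^Tg\|^2\ge\frac{T^2}4\E\,\psi_1(W_J,g)$ for every $g$.

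We have $\E W_J=\theta W$ with $\theta=1-p/n\ge1/2$, and $\|W_Jc\|\le\|Wc\|$ for all $c$. Let $c$ attain the maximum in \eqref{eq:psi} for $\psi_1(W,g)$. Using $\theta c$ as a test vector for $W_J$ yields $\E\,\psi_1(W_J,g)\ge\theta^2\psi_1(W,g)$. Hence $\E\|X^Tg\|^2\ge T^2\psi_1(W,g)/16$. Summing over the rows $g$ of $A$ completes the proof.
\end{proof}

\subsection{Variance analysis}

The next lemma handles the heavy rows. Let $\bar p=\max\{p,\lfloor s^2\rfloor\}$.

\begin{lemma}\label{le:heavy}
Let $Y\in\R^{n\times p}$ have $M$ nonzero rows, and let $\Pi$ be the orthogonal projection onto its range. Then $\|A\Pi\|_\F^2\le\max\{1,M/\bar p\}\Orth(A,p,s)$.
\end{lemma}
\begin{proof}
We may assume that $M\ge1$. Keep a uniformly random subset of $\min\{M,\bar p\}$ nonzero rows, and let $S$ be the corresponding coordinate projection. Enlarge the subset to $\min\{n,\bar p\}\ge p$ rows. There is an $X\in\St(p,n)$, supported on these rows, whose range contains that of $SY$. If $\bar p=p$, we take its columns to be coordinate vectors. Otherwise they have at most $s^2$ nonzero entries. In both cases $X$ is feasible for \eqref{eq:orth}.

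For any $g$ and $v=\Pi g$, the vector $Sv$ lies in the range of $X$. Therefore
\[
\E\|X^Tg\|^2\ge\E\bigl[2\langle g,Sv\rangle-\|Sv\|^2\bigr]=\min\{1,\bar p/M\}\,\|\Pi g\|^2 .
\]
It remains to sum over the rows of $A$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $A\in\R^{m\times n}$, $p\le n$ and $s,t\ge1$. If the columns of $Z\in\R^{n\times p}$ have $\ell_1$ norm at most $t$, then
\begin{equation}\label{eq:up1}
\Orth(A,p,s)\ge\frac{\varphi(t,s)}{520}\Ridge_A(Z).
\end{equation}
If moreover $s\ge t$, then also
\begin{equation}\label{eq:up2}
\Orth(A,p,s)\ge\frac{1}{520}\min\Bigl\{1,\frac{s}{t\sqrt p}\Bigr\}\Ridge_A(Z).
\end{equation}
\end{theorem}
\begin{proof}
Write $Z=Y+W$, where $Y$ contains the heavy rows and $W$ the light rows for a threshold $r$. Let $\Pi$ be the projection onto the range of $Y$. Since $\|Zc\|^2=\|Yc\|^2+\|Wc\|^2$, it follows from \eqref{eq:psi} that
\begin{equation}\label{eq:split}
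\psi_1(Z,g)\le\|\Pi g\|^2+\psi_1(W,g).
\end{equation}
By Lemmas~\ref{le:light} and~\ref{le:heavy}, every $T\in(0,1]$ satisfying \eqref{eq:budget} gives
\begin{equation}\label{eq:master}
\Ridge_A(Z)\le\Bigl(2\max\Bigl\{1,\frac{pt}{r\bar p}\Bigr\}+\frac{32}{T^2}\Bigr)\Orth(A,p,s).
\end{equation}

Suppose first that $s\ge2$. To prove \eqref{eq:up1}, write $\varphi=\varphi(t,s)$ and take $r=t\varphi$ and $T=\sqrt\varphi/4$. Then $T\sqrt{rt}=r/4$ and $e^r\le1+s^2/t$. We have $\cosh(r/4)\le(1+s^2)^{1/4}\le3s/4$. Using $\sinh y\le ye^y$ and $re^{r/2}\le e^r-1$, we also have
\[
\frac tr\sinh^2(r/4)\le\frac{t\,re^{r/2}}{16}\le\frac{t(e^r-1)}{16}\le\frac{s^2}{16}.
\]
So \eqref{eq:budget} holds. As $\bar p\ge p$, the factor in \eqref{eq:master} is at most $514/\varphi$.

To prove \eqref{eq:up2}, let $\beta=\min\{1,s/(t\sqrt p)\}$ and take $r=1/(\beta t)$ and $T=\sqrt\beta/4$. The left side of \eqref{eq:budget} equals $\cosh\frac14+t\sqrt\beta\sinh\frac14\le1.04+0.26s\le s$. Since $\bar p\ge s^2/2$, we have $pt/(r\bar p)\le2pt^2\beta/s^2\le2/\beta$. The factor in \eqref{eq:master} is thus at most $516/\beta$.

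Suppose now that $s<2$. Take $r=t$ and let $\pi_i=\min\{1,\sum_j|Z_{ij}|/t\}$, so that $\sum_i\pi_i\le p$. The Cauchy--Schwarz inequality gives
\[
\psi_1(W,g)\le\sum_j\langle g,w_j\rangle^2\le t\sum_{i,j}|W_{ij}|g_i^2=t^2\sum_{i\text{ light}}\pi_ig_i^2 .
\]
Since $\pi_i=1$ on the heavy rows, \eqref{eq:split} yields $\Ridge_A(Z)\le2t^2\sum_i\pi_i\|Ae_i\|^2\le2t^2\Orth(A,p,1)$. This implies \eqref{eq:up1} because $\varphi\le s^2/t^2\le4/t^2$. It implies \eqref{eq:up2} because there $t\le s<2$.
\end{proof}

\subsection{Retaining almost all of the variance}

The mean of $\sin^2$ is only $1/2$, so a geodesic stopped at a random time loses a constant factor. The following lemma supplies a better curve. Its proof is deferred to Appendix~\ref{app}.

\begin{lemma}\label{le:filter}
For $0<\delta<1$ there are real trigonometric polynomials $b,a_1,a_2$ of degree at most $51\delta^{-3}$ such that $b$ is odd, $a_1$ and $a_2$ are even, $b^2+a_1^2+a_2^2=1$, and
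\[
\int_0^1b(\tau\sigma)^2\,d\tau\ge(1-\delta)\frac{\sigma^2}{\sigma^2+\delta}\quad\text{for all }\sigma\ge0 .
\]
\end{lemma}

\begin{theorem}\label{th:eps}
There is an absolute constant $C$ with the following property. Let $0<\eps<1$, $t\ge1$, $p\le\eps n/8$ and $s\ge\exp(Ct\eps^{-4})$. For every $A\in\R^{m\times n}$ and every $Z\in\R^{n\times p}$ with unit columns of $\ell_1$ norm at most $t$,
\[
\Orth(A,p,s)\ge(1-\eps)\Proj_A(Z).
\]
\end{theorem}
\begin{proof}
Let $\delta=\eps/8$ and $r=t/\delta$. The number $h$ of heavy rows is at most $\delta p$. Choose $p'=p-h$ columns of $Z$ and a set $J$ of $2p'$ light rows, uniformly and independently. Let $W$ consist of the chosen columns, with the heavy rows and the rows in $J$ set to zero. Apply Lemma~\ref{le:curve} to $W$ with the functions of Lemma~\ref{le:filter}, the coordinate vectors of $J$, a uniform $\tau\in[0,1]$ and a uniform sign. The resulting matrix vanishes on the heavy rows. Appending the $h$ coordinate vectors of these rows gives $X\in\St(p,n)$. Its columns have $\ell_1$ norm at most $3\exp(51\delta^{-7/2}t)$, which is at most $s$ for a suitable $C$.

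Fix $g\in\R^n$ and an index $j$. Let $\hat g$ be the heavy part of $g$, and let $v_j$ be the light part of $z_j$. Column $j$ is chosen with probability at least $1-\delta$. In that case the corresponding column of $W$ has norm at most $\|v_j\|$, and its mean over $J$ is $\theta v_j$ with $\theta=1-2p'/(n-h)\ge1-2\delta$. Lemmas~\ref{le:curve} and~\ref{le:filter}, \eqref{eq:column} and Jensen's inequality give
\[
\E\|X^Tg\|^2\ge\|\hat g\|^2+(1-\delta)\E\,\psi_\delta(W,g)
\ge(1-6\delta)\Bigl(\|\hat g\|^2+\frac{\langle g,v_j\rangle^2}{\|v_j\|^2+\delta}\Bigr).
\]
By the Cauchy--Schwarz inequality and $\|z_j\|=1$, the last bracket is at least $\langle g,z_j\rangle^2/(1+\delta)$. Taking $g=A^Tq_j$, we obtain for every $Q$ with $\|Q\|\le1$ that
\[
\E\|AX\|_\F^2\ge\sum_j\E\|X^TA^Tq_j\|^2\ge(1-7\delta)\sum_j\langle q_j,Az_j\rangle^2.\qedhere
\]
\end{proof}

\section{Data for Which Orthogonality Is Expensive}\label{sec:lower}

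In every example of this section, $Z$ has $p$ sparse unit columns and $A=Z^T$. The covariance matrix $A^TA=\sum_jz_jz_j^T$ is that of $p$ uncorrelated sparse factors, and the total variance is $\|A\|_\F^2=p$.

\subsection{Factors on the lines of a grid}

Let $1\le d\le k$ be integers, and put $\alpha=d/k$ and $[k]=\{1,\dots,k\}$. Equip the grid $[k]^d$ with the Hamming distance. A \emph{line} is a set of $k$ points obtained by fixing all coordinates but one. Let $B$ be the point--line incidence matrix divided by $\sqrt k$.

For later use, we attach a $D\times D$ orthogonal matrix $U_x$ to each point $x$. The proof of \eqref{eq:main} needs only $D=1$ and $U_x=1$. Choose a point $x(\ell)$ on each line $\ell$, and form the block diagonal matrices $U=\diag(U_x)_x$ and $U'=\diag(U_{x(\ell)})_\ell$. With $p=dk^{d-1}D$, define
\begin{equation}\label{eq:grid}
Z_0=U^T(B\otimes I_D)U',\qquad Z=\frac1{\sqrt{1+\alpha}}\begin{bmatrix}Z_0\\ \sqrt\alpha\,I_p\end{bmatrix},\qquad A=Z^T.
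\end{equation}
The columns of $Z$ are unit vectors. For $D=1$, each has $k+1$ nonzero entries.

\begin{lemma}\label{le:adj}
For the data \eqref{eq:grid}, at most $\alpha p/2$ eigenvalues of $Z^TZ$ are smaller than $1$, and
\[
\Adj_A(Z)\ge\Bigl(\frac{\alpha}{1+\alpha}\Bigr)^{\alpha}p\ge\frac p2 .
\]
\end{lemma}
\begin{proof}
The matrix $BB^T$ is the sum of the $d$ commuting projections that average along the coordinate directions. Its eigenvalues are therefore integers, and its rank is $k^d-(k-1)^d\ge dk^{d-1}(1-\alpha/2)$. Since $Z^TZ=(Z_0^TZ_0+\alpha I_p)/(1+\alpha)$, at most $\alpha p/2$ eigenvalues of $Z^TZ$ equal $\alpha/(1+\alpha)$, and the others are at least $1$.

The product of the $p$ terms of $\Adj_A(Z)$ is $\det(AZ)^2=\det(Z^TZ)^2\ge(\alpha/(1+\alpha))^{\alpha p}$. The claim follows from the arithmetic--geometric mean inequality and $(1+1/\alpha)^\alpha\le2$.
\end{proof}

\begin{lemma}\label{le:markov}
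Let $R\ge1$ be an integer and $\theta>0$. Suppose that all entries of $U_x^TU_y$ are at most $\theta$ in modulus whenever $\dist(x,y)>R$. Then the data \eqref{eq:grid} satisfy
\begin{equation}\label{eq:three}
\frac{\Fan(A,p,s)}{p}\le\frac{2d}{k}+\frac{8R^2}{d}+\frac{16e^{-R}\theta s^2}{k}.
\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be feasible for the Fantope relaxation. Let $H_0$ be its principal submatrix on the rows of $Z_0$, with $D\times D$ blocks $H_{xy}$. Define a matrix $G$ indexed by the grid by $G_{xy}=\trace(U_xH_{xy}U_y^T)$. It is a sum of $D$ principal submatrices of $UH_0U^T$. Hence $0\preceq G\preceq DI$ and $\trace G=\trace H_0$. Put
\[
h_i=\sum_{(x,y):\,\dist(x,y)=i}G_{xy}.
\]
The matrix $BB^T$ has entries $\alpha$ at distance $0$, entries $1/k$ at distance $1$, and no other nonzero entries. Since $ZZ^T\preceq2\diag(Z_0Z_0^T,\alpha I_p)$, we get
\begin{equation}\label{eq:h1}
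\langle A^TA,H\rangle\le2\langle BB^T,G\rangle+2\alpha(\trace H-\trace H_0)\le2\alpha p+\frac{2h_1}{k}.
\end{equation}

To bound $h_1$, consider for $0\le\rho\le1$ the matrix
\[
\Phi_\rho=\bigl(\rho^{\dist(x,y)}\bigr)_{x,y}=\bigl((1-\rho)I_k+\rho\mathbf 1\mathbf 1^T\bigr)^{\otimes d}.
\]
It is positive semidefinite and has trace $k^d$. Consequently
\[
0\le\sum_ih_i\rho^i=\langle\Phi_\rho,G\rangle\le Dk^d=\frac{pk}{d}.
\]
On the other hand, $\sum_{i>R}|h_i|\le\theta\|H\|_1\le\theta ps^2$. The polynomial $P(\rho)=\sum_{i\le R}h_i\rho^i$ therefore satisfies
\[
\Bigl|P(\rho)-\frac{pk}{2d}\Bigr|\le\frac{pk}{2d}+4^{-R-1}\theta ps^2\qquad\text{for }0\le\rho\le\tfrac14 .
\]
Markov's inequality gives $h_1=P'(0)\le4R^2pk/d+2R^24^{-R}\theta ps^2$. Inserting this into \eqref{eq:h1} and using $R^24^{-R}\le4e^{-R}$ proves \eqref{eq:three}.
\end{proof}

\begin{theorem}\label{th:lower}
For all $s,t\ge1$ there are a data matrix $A$ and a loading matrix $Z$ with $p$ unit columns, each having at most $t^2$ nonzero entries, such that $\|A\|_\F^2=p$ and
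\[
\Adj_A(Z)\ge\frac p2,\qquad \Fan(A,p,s)\le100\,\varphi(t,s)\,p .
\]
\end{theorem}
\begin{proof}
Write $\varphi=\varphi(t,s)$. If $\varphi\ge1/20$, the $1\times1$ matrices $A=Z=1$ suffice. So assume that $\varphi<1/20$, and put $L=t\varphi=\log(1+s^2/t)$.

If $s^2<t$, then $\varphi\ge(s^2/t^2)\log2$. Let $p=1$, let $Z$ be the unit vector with $\lfloor t^2\rfloor$ equal entries, and let $A=Z^T$. Then $\Adj_A(Z)=1$ and $\Fan(A,1,s)\le s^2/\lfloor t^2\rfloor\le3\varphi$.

If $s^2\ge t$, then $L\ge\log2$ and $t>13$. Use \eqref{eq:grid} with $D=1$, $U_x=1$ and
\[
k=\lfloor t^2\rfloor-1\ge t^2/2,\qquad R=\lceil L\rceil\le5L/2,\qquad d=\lceil Rt\rceil\le5Lt\le t^2/4\le k .
\]
With $\theta=1$, the three terms in \eqref{eq:three} are at most $20\varphi$, $20\varphi$ and $32/t\le47\varphi$. Thus $\Fan(A,p,s)\le87\varphi p$. Lemma~\ref{le:adj} gives the remaining claim.
\end{proof}

Together with Lemma~\ref{le:order} and \eqref{eq:relax}, Theorems~\ref{th:upper} and~\ref{th:lower} prove \eqref{eq:main}. In the last case of the proof we have $\alpha\le10\varphi$. Hence, for $s=t\to\infty$, the loadings $Z$ explain a fraction $1-o(1)$ of the total variance, whereas orthonormal loadings with the same budget explain a fraction $O(\log t/t)$. The next result shows that tuning $\lambda$ in \eqref{eq:pen} does not help unless $\lambda$ is exponentially small in $t$.

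\begin{corollary}\label{co:pen}
Let $t\ge1$, $0<\lambda_0\le1$ and $s=2t/\lambda_0$, and let $A$ be the matrix constructed for Theorem~\ref{th:lower}. For every $\lambda\ge\lambda_0$, every global minimizer $X$ of \eqref{eq:pen} satisfies $\|AX\|_\F^2\le100\,\varphi(t,s)\,p$.
\end{corollary}
\begin{proof}
We may assume that $\varphi<1/20$. Since $s^2\ge t$, the data are then given by \eqref{eq:grid}. Comparison with a coordinate frame shows that $\lambda\|X\|_1\le\lambda p+\|A\|_\F^2$, so $\|X\|_1\le2p/\lambda_0$. Hence at most $p/t$ columns of $X$ have $\ell_1$ norm larger than $s$. By \eqref{eq:relax}, the other columns contribute at most $87\varphi p$.

Let $\mu_i$ be the eigenvalues of $AA^T=Z^TZ$. The exceptional columns contribute at most $p/t+\sum_i(\mu_i-1)_+$. Since $\sum_i\mu_i=p$, Lemma~\ref{le:adj} gives $\sum_i(\mu_i-1)_+=\sum_i(1-\mu_i)_+\le\alpha p/2\le5\varphi p$. Finally, $1/t\le2\varphi$.
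\end{proof}

\subsection{Problems with few components}

In the experiments of~\cite{HW19}, a loading vector has far more than $p$ nonzero entries. In that regime well-conditioned loadings are easy to orthogonalize. Indeed, suppose that $Z$ has $p$ zero rows, with coordinate vectors $E$, and let $\kappa=\|Z\|^2$. Then
\[
\kappa^{-1/2}Z\pm E(I_p-Z^TZ/\kappa)^{1/2}
\]
has orthonormal columns with at most $p$ additional nonzero entries each. For one of the two signs, it captures variance at least $\|AZ\|_\F^2/\kappa$. One might therefore expect the loss to be bounded when $t$ is large compared with $p$. We now show that it is not.

First note that $t$ can be increased at will in any example. Let $S=I_n\otimes\nu^{-1/2}\mathbf 1_\nu$, which splits each variable into $\nu$ copies, and put $Z'=SZ$ and $A'=AS^T$. This multiplies the number of nonzero entries of each loading vector by $\nu$. It changes neither $p$, nor the total variance, nor the adjusted variance. Since $S^TS=I_n$ and $\|S^THS\|_1\le\|H\|_1/\nu$, we also have
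\begin{equation}\label{eq:copy}
\Fan(A',p,\sqrt\nu\,s)\le\Fan(A,p,s).
\end{equation}

\begin{theorem}\label{th:planes}
For every prime power $q$ there is a $p\le3q^8$ with the following property. For arbitrarily large $t$, there are a data matrix $A$ with $\|A\|_\F^2=p$ and a matrix $Z$ with $p$ unit columns, each having $t^2$ nonzero entries, such that
\[
\Adj_A(Z)\ge\Bigl(1-\frac2{q^2}\Bigr)p,\qquad \Fan(A,p,\gamma t)\le\frac{2+\gamma^2}{q}\,p\quad\text{for all }\gamma\ge1 .
\]
\end{theorem}
\begin{proof}
Consider the projective space of dimension $5$ over the field with $q$ elements. It has $p=(q^4+q^2+1)(q^4+q^3+q^2+q+1)\le3q^8$ lines. Each line has $q+1$ points and lies in $k=(q+1)(q^2+1)$ planes. Each plane contains $d=q^2+q+1$ lines and $d$ points, so there are $pk/d$ planes. Let $Z$ be the plane--line incidence matrix divided by $\sqrt k$, and let $A=Z^T$. By \eqref{eq:copy}, it suffices to treat $t=\sqrt k$.

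Two distinct lines lie in exactly one common plane if they meet, and in none otherwise. If $N$ is the line--point incidence matrix, it follows that
\[
AZ=Z^TZ=I_p+\frac{NN^T-(q+1)I_p}{k}\succeq\Bigl(1-\frac1{q^2+1}\Bigr)I_p .
\]
Each distance in the definition of $\Adj_A(Z)$ is at least the smallest singular value of $AZ$. This proves the first claim.

Let $M$ be the plane--point incidence matrix. Let $C_1$ and $C_2$ be the $0$--$1$ matrices of the pairs of planes whose intersection is a line and a point, respectively. Then
\[
kZZ^T=dI+C_1,\qquad MM^T=dI+(q+1)C_1+C_2 .
\]
If $H$ is feasible for $\Fan(A,p,\gamma t)$, then $0\preceq H\preceq I$ gives
\[
(q+1)\langle C_1,H\rangle\le\trace(MM^T)+\|H\|_1\le pk+p\gamma^2k .
\]
Hence $\langle A^TA,H\rangle\le pd/k+p(1+\gamma^2)/(q+1)$. Since $d/k<1/q$, the second claim follows.
\end{proof}

Taking $\gamma=1$ and $q$ a power of two, we see that the loss with equal budgets and at most $p$ components can be of order $p^{1/8}$. By \eqref{eq:up2}, it is always $O(p^{1/2})$. Our last result concerns the budget that is needed to avoid a large loss.

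\begin{theorem}\label{th:twist}
The following statements hold.
\begin{enumerate}
\item For every $A\in\R^{m\times n}$ and every $Z\in\R^{n\times p}$ with columns of $\ell_1$ norm at most $t$, we have $\Fan(A,p,p^{1/4}t)\ge\frac12\Ridge_A(Z)$.
\item Let $0<\eps<1/4$. For infinitely many $p$ and, for each of them, arbitrarily large $t$, there are a data matrix $A$ with $\|A\|_\F^2=p$ and a matrix $Z$ with $p$ unit columns, each having at most $t^2$ nonzero entries, such that
\[
\Adj_A(Z)\ge(1-\eps)p,\qquad \Orth(A,p,p^{1/4-\eps}t)\le\Fan(A,p,p^{1/4-\eps}t)\le\eps p .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, let $C=(I_p+Z^TZ)^{-1}$ and $H=ZCZ^T$. Then $0\preceq H\preceq I$, $\trace H\le p$ and $\|H\|_1\le t^2\|C\|_1\le t^2p\|C\|_\F\le t^2p^{3/2}$. So $H$ is feasible, and its value is $\frac12\Ridge_A(Z)$.

For the second item, choose integers $w\ge1/\eps$, $R$, $d$ and $k\ge d$, in this order, such that
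\[
(1-1/w)^R\le\eps,\qquad \frac{8R^2}{d}\le\frac\eps3,\qquad \frac{2d}k\le\frac\eps3,\qquad\Bigl(\frac{\alpha}{1+\alpha}\Bigr)^\alpha\ge1-\eps ,
\]
where $\alpha=d/k$. These integers depend only on $\eps$. We use the existence of real mutually unbiased bases~\cite{CCKS97}: if $q$ is a power of $4$, there are $q/2$ orthogonal $q\times q$ matrices such that, for any two distinct members $M$ and $M'$, all entries of $M^TM'$ equal $\pm q^{-1/2}$. Let $q\ge2k^d$ be a power of $4$.

For $i\in[w]^d$ and a grid point $x$, let $x[i]$ be the restriction of $x$ to the coordinates $a$ with $i_a=1$. For each $i$, assign distinct members $M_{i,x[i]}$ of the above family to the distinct values of $x[i]$. Use \eqref{eq:grid} with
\[
U_x=\bigotimes_{i\in[w]^d}M_{i,x[i]},\qquad D=q^{w^d}.
\]
If $\dist(x,y)=l$, then $x[i]\ne y[i]$ for exactly a fraction $f_l=1-(1-1/w)^l$ of the indices $i$. Each column of $U_x^TU_y$ therefore has $D^{f_l}$ nonzero entries, all of modulus $D^{-f_l/2}$.

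A column of $Z_0$ is made up of columns of the $k$ matrices $k^{-1/2}U_y^TU_{x(\ell)}$ with $y\in\ell$. Since $f_1\le\eps$, each column of $Z$ has at most $t^2$ nonzero entries, where $t^2=2kD^\eps$. Since $f_l\ge1-\eps$ for $l>R$, Lemma~\ref{le:markov} applies with $\theta=D^{-(1-\eps)/2}$. For $s=p^{1/4-\eps}t$, the last term in \eqref{eq:three} is at most
\[
32\,p^{1/2-2\eps}D^{\eps-(1-\eps)/2}=32\,(dk^{d-1})^{1/2-2\eps}D^{-\eps/2}.
\]
This is at most $\eps/3$ for all large $q$, so $\Fan(A,p,s)\le\eps p$. Lemma~\ref{le:adj} bounds the adjusted variance, and \eqref{eq:copy} makes $t$ arbitrarily large.
\end{proof}

\section{Conclusion and future directions}\label{sec:con}

We have determined, up to absolute constants and for all pairs of $\ell_1$ budgets, the worst-case fraction of the variance that sparse PCA retains when its loadings are required to be orthonormal. The same fraction governs the Fantope relaxation. In our examples the loss comes from the bound $XX^T\preceq I$, so it belongs to the model and cannot be recovered by a better solver. The examples are large and highly structured, and they do not conflict with the experiments of Huang and Wei.

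Several questions remain open. In terms of the number of components, the exponent of the loss with equal budgets is only known to lie between $1/8$ and $1/2$. The factor by which the budget of \eqref{eq:orth} must grow in order to retain a constant fraction lies between $p^{1/4-o(1)}$ and $p^{1/2}$. By Theorem~\ref{th:twist}, the exponent $1/4$ cannot be raised by any argument that also applies to the Fantope. It would also be of interest to know whether \eqref{eq:up1} remains true when the orthonormal loadings are measured by their adjusted variance, and to find the best dependence on $\eps$ in Theorem~\ref{th:eps}.

\appendix

\section{Proof of Lemma~\ref{le:filter}}\label{app}

\begin{proof}
Let $\nu=\lceil25\delta^{-3}\rceil$, and let $S(x)=\sum_{i<\nu}\binom{2i}{i}4^{-i}x^i$ be the truncated Taylor series of $(1-x)^{-1/2}$. The coefficients of $S^2$ lie in $[0,1]$, and those of degree less than $\nu$ equal $1$. Hence
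\begin{equation}\label{eq:taylor}
1-x^\nu\le(1-x)S(x)^2\le1\qquad\text{for }0\le x\le1 .
\end{equation}
The polynomial $1-(1-c^2)S(c^2)^2$ has degree $4\nu-2$. It is nonnegative for $|c|\le1$ by \eqref{eq:taylor}, and clearly also for $|c|\ge1$. It therefore equals $P_1(c)^2+P_2(c)^2$ for real polynomials $P_1,P_2$ of degree at most $2\nu-1\le51\delta^{-3}$. Define
\[
b(y)=S(\cos^2y)\sin y,\qquad a_1(y)=P_1(\cos y),\qquad a_2(y)=P_2(\cos y).
\]
These functions have the required parity and degree, and their squares sum to $1$. By \eqref{eq:taylor},
\[
b(y)^2\ge1-(1-\sin^2y)^\nu\ge1-\frac1{1+\nu\sin^2y}.
\]

Suppose that $\sigma^2\ge\delta/6$. The integral of $(1+\nu\sin^2y)^{-1}$ between consecutive multiples of $\pi/2$ is $\pi/(2\sqrt{1+\nu})$, and $[0,\sigma]$ is covered by at most $1+2\sigma/\pi$ such intervals. Thus
\[
1-\int_0^1b(\tau\sigma)^2\,d\tau\le\frac{1+\pi/(2\sigma)}{\sqrt\nu}\le\frac5{\sqrt{\nu\delta}}\le\delta .
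\]

Suppose instead that $\sigma^2<\delta/6$, and put $v=4\nu\sigma^2/\pi^2$. Since $\sin(\tau\sigma)\ge2\tau\sigma/\pi$ for $0\le\tau\le1$, we have $b(\tau\sigma)^2\ge\tau^2v/(1+v)$. Therefore
\[
\int_0^1b(\tau\sigma)^2\,d\tau\ge\frac{\min\{1,v\}}{6}\ge\frac{\sigma^2}{\delta},
\]
where the last step uses $\sigma^2<\delta/6$ and $\nu\ge15/\delta$. In both cases the required inequality follows.
\end{proof}

\end{document}
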